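# Spreading Weighted Points on a Line or a Cycle in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given $n$ points with positive weights on a line or a cycle, and a distance $\delta$. The points are to be moved until they are pairwise at least $\delta$ apart, with the smallest possible maximum weighted movement. Li and Wang solved the case of equal weights and sorted input in $O(n)$ time, using the fact that the points can then keep their order. We solve the problem for arbitrary weights, where that fact fails, in $O(n\log^2 n)$ time on both domains. The main ingredient is an $O(n\log n)$ time algorithm for choosing $\delta$-separated points from $n$ arbitrary arcs of a cycle. We also solve max-min dispersion on overlapping intervals or arcs in $O(n\log^2 n)$ time, where the best bound we know of was $O(n^2\log n)$ for the line. Finally, the weighted problem requires $\Omega(n\log n)$ time in the algebraic computation tree model even for sorted input, and on trees with edge lengths even the unweighted problem is strongly NP-hard.

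## 1 Introduction

The *weighted points-spreading* problem is defined as follows. The input consists of points $p_1,\dots,p_n$ at locations $x_1,\dots,x_n$, weights $w_1,\dots,w_n>0$, and a distance $\delta>0$. We seek new locations $x'_1,\dots,x'_n$ at pairwise distance at least $\delta$ that minimize $\max_i w_i|x_ix'_i|$, where $|xx'|$ denotes distance. If $p_i$ travels at speed $1/w_i$, the objective is the time needed to spread the points. In the *line version* all locations lie on a line. In the *cycle version* they lie on a cycle, along which distances are measured.

For equal weights, Dumitrescu and Jiang [9] solved both versions by linear programming, and Li and Wang [19] gave $O(n)$ time algorithms for sorted input. That bound is optimal, so what remains to be improved is the scope of the theorem. Both papers rely on an optimal solution that preserves the order of the points, and with weights there may be none. For example, let $\delta=1$, put points of weight $W>3$ at $0$ and $1$, and put a point of weight $1$ at $1/2$. Preserving the order costs at least $W/2$, while moving the middle point to $2$ costs $3/2$.

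In this paper, we remove the assumption of equal weights and solve both versions deterministically in $O(n\log^2 n)$ time (Theorems 5 and 14). The input need not be sorted, and points may coincide. Whether a given cost is achievable can be decided in $O(n\log n)$ time.

Some loss against the linear bound is unavoidable. In the algebraic computation tree model, the decision problem needs $\Omega(n\log n)$ time on sorted input, and on a cycle two distinct weights suffice for this (Theorem 16). Thus our decision bound is optimal, while a factor of $\log n$ remains open for optimization. We also show that the problem is strongly NP-hard on trees with edge lengths, even for equal weights (Theorem 17).

Our method also applies to the *dispersion* problem: choose one point from each of $n$ intervals of a line, or arcs of a cycle, so that the smallest pairwise distance is maximized. We solve it in $O(n\log^2 n)$ time with arbitrary overlaps allowed (Theorem 15).

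### 1.1 Related Work

Movement problems of this kind were introduced by Demaine et al. [7]. For unweighted points, the total movement can be minimized in $O(n\log n)$ time on a line [13] and on a cycle [17]. Unweighted intervals of different lengths on a line can be separated with minimum maximum movement in $O(n\log n)$ time [21]. Honorato-Droguett [16] gave linear-time reductions between unweighted spreading and connectivity maintenance. Bilò et al. [5] proved that moving pebbles to an independent set with minimum maximum movement is NP-hard on bipartite graphs.

Dispersion takes linear time on a line or a cycle if the intervals are disjoint and sorted [20], or if the order of the chosen points is prescribed [3]. For arbitrary intervals on a line, the decision problem amounts to scheduling unit jobs with release times and deadlines, which Garey, Johnson, Simons, and Tarjan [12] solved in $O(n\log n)$ time. For the optimization problem, Biedl et al. [4] state an $O(n^3\log n)$ bound and mention an improvement to $O(n^2\log n)$.

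For arbitrary arcs of a cycle, we know of no earlier polynomial-time algorithm, even for the decision problem. Periodic scheduling of equal-length jobs arises within a network problem of Barth, Guiraud, and Strozecki [1], who give heuristics and exact fixed-parameter algorithms.

### 1.2 Our Approaches

A bound on the cost confines each point to an interval. On a line, the algorithm of [12] tests such a bound. The optimum is one of $O(n^3)$ candidates, and we locate it with $O(\log n)$ tests by parametric search [6, 24] on the integer and fractional parts of the endpoints. This part mainly combines known tools.

The main work is the test on a cycle. If we cut the cycle, we know neither the side on which to serve each arc crossing the cut, nor the positions of the points next to the cut. We first solve a line instance made of two copies of the arcs and extract a cyclic configuration in which at most one gap is too short. We then prove that, if a solution exists, some solution has a counting function within two units of that configuration everywhere. Two graph searches therefore suffice to repair the gap.

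Going around the cycle twice is an idea found in [19], and in [22] for matching. Difference constraints on counting functions were used for scheduling on a line in [10, 23]. Our repair step is a relabeling of the kind used by Goldberg [15].

Sections 2 and 3 treat the line and the cycle. Section 4 treats dispersion, and Section 5 gives the lower bounds. We work on the real RAM and assume $n\ge2$.

## 2 The Weighted Points-Spreading Problem on a Line

In Sections 2 and 3 we scale so that $\delta=1$. We write $v_i=1/w_i$ and denote the optimal cost by $\lambda^*$. A *placement* of a family of closed intervals (or arcs) is a choice of one point from each member, with all pairwise distances at least $1$. Cost at most $\lambda$ is achievable exactly when the intervals $[x_i-v_i\lambda,\ x_i+v_i\lambda]$ have a placement.

### 2.1 Observations

**Lemma 1** *Intervals $[a_1,b_1],\dots,[a_m,b_m]$ have a placement whose points appear in this order if and only if $b_j-a_i\ge j-i$ for all $i\le j$. In that case, the pointwise smallest such placement is $z_j=\max_{i\le j}(a_i+j-i)$.*

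**Proof.** Any such placement $z'$ satisfies $b_j\ge z'_j\ge z'_i+j-i\ge a_i+j-i$. Conversely, if the inequalities hold, then $a_j\le z_j\le b_j$ and $z_{j+1}\ge z_j+1$. □

Apply the lemma to each of the finitely many orders of the points. It follows that the optimum is attained, and that $\lambda^*$ is either $0$ or a root of
$$(x_q+v_q\lambda)-(x_p-v_p\lambda)-k \tag{1}$$
for some indices $p,q$ and some integer $0\le k<n$.

We use the "forbidden regions" algorithm of [12] in the following form.

**Lemma 2 ([12])** *Given $m$ closed intervals, in $O(m\log m)$ time one can either determine that they have no placement, or compute a finite union $\Phi$ of open intervals and a placement $s_1<\dots<s_m$ with these properties.*

1. *No placement uses a point of $\Phi$.*
2. *Let $s_0=-\infty$, and let $\rho_k$ be the smallest left endpoint among the intervals not served by $s_1,\dots,s_{k-1}$. Then $s_k$ is the smallest number outside $\Phi$ that is at least $\max\{s_{k-1}+1,\rho_k\}$.*

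A placement is *earliest* if, for every $k$, its $k$-th smallest point is at most the $k$-th smallest point of any placement. A placement is *clear at $t$* if every interval with left endpoint less than $t$ receives a point less than $t$.

**Lemma 3** *The placement of Lemma 2 is earliest. If some placement is clear at $t$, then every earliest placement is clear at $t$.*

**Proof.** Let $z_1<\dots<z_m$ be any placement, and put $z_0=-\infty$. At most $k-1$ intervals have a left endpoint less than $\rho_k$, so $z_k\ge\rho_k$. By induction, $z_k\ge z_{k-1}+1\ge s_{k-1}+1$. Since $z_k\notin\Phi$, we get $z_k\ge s_k$.

A point less than $t$ can only serve an interval with left endpoint less than $t$. Hence a placement is clear at $t$ exactly when its number of points less than $t$ reaches the number of such intervals. An earliest placement maximizes the former number. □

### 2.2 Computing the Optimal Cost

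We state the search in a form that also serves Sections 3 and 4.

**Lemma 4** *Let $E$ be a set of $M\ge2$ affine functions and $K$ a positive integer. Suppose that an unknown $\lambda^*>0$ is a root of a nonconstant function $e-e'-k$, with $e,e'\in E$ and $k\in\{0,\dots,K\}$. If we can test whether $\lambda\ge\lambda^*$ in time $T$ for any $\lambda>0$, then we can find $\lambda^*$ in $O((M+T)\log(MK))$ time.*

**Proof.** We maintain an open interval $\Lambda=(\lambda_1,\lambda_2)$ with $\lambda_1<\lambda^*\le\lambda_2$, initially $(0,\infty)$. Testing a value in $\Lambda$ makes it an endpoint of $\Lambda$. We use two standard tools.

(a) Cole's parametric sorting [6] sorts $M$ affine functions just to the left of $\lambda^*$ in $O((M+T)\log M)$ time. Afterwards their order, including ties, is the same throughout $\Lambda$.

(b) Suppose we have at most $M$ sorted lists, of total length $S$ and with constant-time access. Then we can exclude all their elements from $\Lambda$ in $O((M+T)\log(S+1))$ time. To do so, weight the median of each list by the length of the list, and compare the weighted median of these medians with $\lambda^*$. This lets us discard at least a quarter of the remaining elements, and we repeat.

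First sort $E$ by (a), obtaining $e_1\le\dots\le e_M$ on $\Lambda$. By (b), fix the sign on $\Lambda$ of each function $e_{i+1}-e_i-K$. Split the sorted list into groups wherever this sign is positive. Functions in different groups differ by more than $K$ on $\Lambda$.

Let $\bar e$ be the first function in the group of $e$, so that $0\le e-\bar e\le MK$ on $\Lambda$. If $e-\bar e$ is nonconstant, the roots of $e-\bar e-q$ for $q=0,\dots,MK$ form an arithmetic progression. Exclude all these roots by (b). Now $q(e)=\lfloor e-\bar e\rfloor$ is constant on $\Lambda$, and we find it by binary search at any one value in $\Lambda$. Finally, sort the functions $\varphi(e)=e-\bar e-q(e)$ by (a).

For $e,e'$ in the same group,
$$e-e'-k=\big(q(e)-q(e')-k\big)+\big(\varphi(e)-\varphi(e')\big).$$
On $\Lambda$, the first term is a fixed integer, and the second has a fixed sign and absolute value less than $1$. Thus every function $e-e'-k$ with $0\le k\le K$ has a fixed sign on $\Lambda$, and the nonconstant ones have no root there. Hence $\lambda^*=\lambda_2$. □

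We first test $\lambda=0$. If that test fails, we use (1) and apply Lemma 4 with $E=\{x_i\pm v_i\lambda\}$, $K=n$, and Lemma 2 as the test. A last call at $\lambda^*$ produces the new locations.

**Theorem 5** *The weighted points-spreading problem on a line can be solved in $O(n\log^2 n)$ time.*

**Remark:** The algorithm of [12] takes fractional parts, but an earliest placement can be found without a floor operation on reals. Sort the $2m$ endpoints and group them at gaps larger than $m$. Within each group, find the integer parts of the offsets by binary search, and replace the fractional parts by their ranks (counted from $0$) divided by $2m$. Then put consecutive groups at distance $m+1$. The new endpoints have $O(\log m)$ bits, and the sign of $e-e'-k$ is preserved for all endpoints $e,e'$ and integers $|k|\le m$. By Lemma 1, these signs determine which orders have placements and which of the smallest placements are earliest. So we compute the order on the new instance and apply Lemma 1 to the original one. Our algorithms evaluate no other floors of real numbers.

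## 3 The Weighted Points-Spreading Problem on a Cycle

We identify the cycle with $\mathbb R/\ell\mathbb Z$, where $\ell$ is its length. A solution requires $\ell\ge n$, which we assume. Sections 3.1 and 3.2 show how to find a placement of $n$ arbitrary closed arcs, and Section 3.3 returns to weighted points.

Represent arc $j$ by $[a_j,b_j]$ with $0\le a_j<\ell$ and $0\le b_j-a_j\le\ell$. Its *lifts* are the intervals $[a_j+m\ell,\ b_j+m\ell]$ for $m\in\mathbb Z$. Let $A$ and $B$ be the sets of left and right endpoints of all lifts. We treat $A$ and $B$ as disjoint, so a number of both kinds has one copy in each. Let $N(a,b)$ be the number of lifts contained in $[a,b]$, counted with multiplicity.

### 3.1 Observations

A *pattern* is a nondecreasing sequence $Z=(z_i)_{i\in\mathbb Z}$ with $z_{i+n}=z_i+\ell$. Its terms are called *slots*. Its *counting function* is $y(t)=\max\{i:z_i\le t\}$, with left limit $y^-(t)=\max\{i:z_i<t\}$.

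The pattern is *spread* if $z_{i+1}-z_i\ge1$ for all $i$. It is a *Hall pattern* if $[a,b]$ contains at least $N(a,b)$ slots whenever $a\in A$, $b\in B$, and $a\le b<a+\ell$.

Any choice of one point from each arc unrolls to a pattern in which every lift has its own slot. This is a Hall pattern, and it is spread exactly when the choice is a placement. The next lemma gives a converse, together with a good place to cut the cycle.

**Lemma 6** *For every Hall pattern there is $t\in A\cap[0,\ell)$ such that the $n$ lifts starting in $[t,t+\ell)$ can be matched to the $n$ slots in $[t,t+\ell)$, each lift containing its slot. Both $t$ and the matching can be found in $O(n\log n)$ time.*

**Proof.** For $a\in A\cap[0,\ell)$, put $h(a)=|\{j:a_j<a\}|-y^-(a)$, and extend $h$ periodically to $A$. For $a<a'$ in $A$, the difference $h(a')-h(a)$ is the number of lifts starting in $[a,a')$ minus the number of slots there. Choose $t$ to minimize $h$, and truncate the lifts starting in $[t,t+\ell)$ to that range.

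We check Hall's condition for an arbitrary subfamily, one component of its union at a time. A component $[a,b]$ with $b<t+\ell$ consists of at most $N(a,b)$ lifts, so it has enough slots. A component $[a,t+\ell)$ has enough slots because $h(t+\ell)-h(a)\le0$. Hence the matching exists.

To find it, scan the slots from left to right, giving each to the available interval that ends first [14]. With a heap this takes $O(n\log n)$ time. □

We next replace patterns by integers. A *labeling* is a function $f:A\cup B\to\mathbb Z$ with $f(u+\ell)=f(u)+n$. Put $U(a,b)=\max\{0,\lfloor b-a\rfloor+1\}$. A labeling is *valid* if, for all $a\in A$ and $b\in B$,
$$f(b)\ge f(a)+N(a,b)\qquad\text{whenever } a\le b<a+\ell, \tag{2}$$
$$f(a)\ge f(b)-U(a,b)\qquad\text{whenever } a-\ell\le b<a+\ell. \tag{3}$$

A pattern $Z$ defines the labeling $f_Z(a)=y^-(a)$, $f_Z(b)=y(b)$. The difference $f_Z(b)-f_Z(a)$ is the number of slots in $[a,b]$ if $a\le b$, and is nonpositive otherwise. Thus $f_Z$ satisfies (2) exactly when $Z$ is a Hall pattern, and it satisfies (3) if $Z$ is spread.

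**Lemma 7** *From a valid labeling, a placement can be computed in $O(n\log n)$ time.*

**Proof.** First, the inequality in (3) holds for all pairs $a,b$. If $b<a$, decreasing $b$ by $\ell$ decreases $f(b)$ and leaves $U(a,b)=0$. If $b\ge a$, increasing $b$ by $\ell$ increases $f(b)$ by $n$ and $U(a,b)$ by at least $n$.

Define
$$z_k=k+\min\{b-f(b): b\in B,\ f(b)\ge k\}.$$
Increasing $b$ by $\ell$ changes $b-f(b)$ by $\ell-n\ge0$. So the minimum exists and is attained with $f(b)<k+n$. We can therefore compute $z_1,\dots,z_n$ by sorting the right endpoints with labels in $[1,2n]$ by label and taking suffix minima. The definition gives $z_{k+n}=z_k+\ell$ and $z_{k+1}\ge z_k+1$, so this is a spread pattern.

Clearly $z_{f(b)}\le b$ for each $b\in B$. We claim that $z_{f(a)+1}\ge a$ for each $a\in A$. If $f(b)\ge f(a)+1$, then $U(a,b)\ge f(b)-f(a)\ge 1$, so $f(b)-f(a)\le b-a+1$. This says that $f(a)+1+b-f(b)\ge a$, proving the claim.

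The slots with indices $f(a)+1,\dots,f(b)$ thus lie in $[a,b]$. By (2) we have a Hall pattern, and Lemma 6 turns it into a placement. □

### 3.2 Computing a Placement

#### 3.2.1 The first phase

A pattern is *almost spread* if $z_0<z_1$ and $z_{i+1}-z_i\ge1$ for every $i$ not divisible by $n$.

**Lemma 8** *In $O(n\log n)$ time, we can either find an almost spread Hall pattern or correctly conclude that the arcs have no placement.*

**Proof.** Let $J$ be the line instance formed by the $2n$ lifts starting in $[0,2\ell)$. Compute an earliest placement of $J$. By counting points and left endpoints, look for $t\in A\cap[0,\ell)$ such that this placement is clear at both $t$ and $t+\ell$.

Suppose we find such a $t$. Then the $n$ lifts starting in $[t,t+\ell)$, one for each arc, receive points $z_1<\dots<z_n$ in $[t,t+\ell)$. Their periodic extension is a Hall pattern. It is almost spread, since $z_0=z_n-\ell<t\le z_1$.

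It remains to show that we succeed whenever the arcs have a placement. Apply Lemma 6 to the pattern of that placement, and repeat the resulting matching periodically. Its restriction to $J$ is a placement that is clear at $t$ and $t+\ell$. By Lemma 3, the earliest placement is also clear at both values. □

Repairing the one short gap may force many points to move and to change their order. The next lemma shows that the counting function nevertheless needs to change very little.

**Lemma 9** *Let $Z$ be an almost spread Hall pattern. If the arcs have a placement, then there is a valid labeling $g$ with $f_Z\le g\le f_Z+2$.*

**Proof.** The counting functions of patterns are exactly the nondecreasing, right-continuous, integer-valued functions with $y(t+\ell)=y(t)+n$. A pattern is spread exactly when
$$y(t+1)\le y(t)+1 \tag{4}$$
for all $t$.

Let $y$ be the counting function of $Z$. Let $y^*$ be that of a placement, with its slots renumbered so that $y^*(z_1-1)=0$. Define
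$$y'=\max\{y,\ \min\{y^*,\ y+2\}\}.$$
This is the counting function of a pattern $Z'$, and $y\le y'\le y+2$. The same formula relates the left limits. It suffices to show that $Z'$ is a spread Hall pattern, since we can then take $g=f_{Z'}$.

The expression $\max\{p,\min\{q,r\}\}$ is monotone in its arguments and commutes with adding a common constant to them. Hence any bound on the difference of two values (or left limits) that holds for each of $y$, $y^*$, and $y+2$ also holds for $y'$. In particular, $Z'$ is a Hall pattern, and $y'$ satisfies (4) at every $t$ where $y$ does.

Suppose $y$ violates (4) at $t$. Then $(t,t+1]$ contains two consecutive slots of $Z$, which are less than $1$ apart. By periodicity we may assume they are $z_0$ and $z_1$, so $z_1-1\le t<z_0$. Since $n\ge2$, we have
$$z_{-1}\le z_0-1<t\qquad\text{and}\qquad z_2\ge z_1+1>t+1.$$
Therefore $y(t)=-1$ and $y(t+1)=1$. Also $y^*(t)\in\{0,1\}$, because $y^*(z_1-1)=0$ and $y^*$ satisfies (4). It follows that $y'(t)=y^*(t)$ and
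$$y'(t+1)\le\max\{1,\ y^*(t+1)\}\le y^*(t)+1=y'(t)+1.$$
Thus $Z'$ is spread. □

#### 3.2.2 The second phase

Each inequality in (2) and (3) has the form $f(u')\ge f(u)+c$ with $c$ an integer. Regard it as a directed edge $u\to u'$ with *slack* $\sigma_f=f(u')-f(u)-c$.

Let $X$ consist of the heads of all edges of negative slack, together with all vertices reachable from them along edges of nonpositive slack. The set $X$ is invariant under translation by $\ell$. A *round* replaces $f$ by the labeling $f'=f+\mathbf 1_X$, where $\mathbf 1_X$ is the indicator function of $X$.

**Lemma 10** *Every inequality in (2) or (3) that holds for $f$ also holds for $f'$. Moreover, suppose there is a valid $g$ with $f\le g\le f+\gamma$, for an integer $\gamma\ge1$. Then there is a valid $g'$ with $f'\le g'\le f'+\gamma-1$.*

**Proof.** The slack of $u\to u'$ decreases only if $u\in X$ and $u'\notin X$. In that case it was at least $1$, and it decreases by $1$. This proves the first statement.

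Put $\Delta=g-f$. Every edge $u\to u'$ satisfies
$$0\le\sigma_g=\sigma_f+\Delta(u')-\Delta(u).$$
Hence $\Delta\ge1$ at the head of each edge with $\sigma_f<0$, and $\Delta$ does not decrease along edges with $\sigma_f\le0$. So $\Delta\ge1$ on $X$. Let $Y=\{u\notin X:\Delta(u)=\gamma\}$ and $g'=g-\mathbf 1_Y$. Then $g'$ is a labeling with $f'\le g'\le f'+\gamma-1$.

If $g'$ violated an edge $u\to u'$, we would have $\sigma_g=0$, $u'\in Y$, and $u\notin Y$. Then $\sigma_f=\Delta(u)-\gamma\le0$. If $\sigma_f<0$, then $u'\in X$. If $\sigma_f=0$, then $\Delta(u)=\gamma$, so $u\notin Y$ gives $u\in X$, and again $u'\in X$. Both cases contradict $u'\in Y$. □

The second phase starts from $f_Z$, where $Z$ comes from Lemma 8, and performs two rounds. If the arcs have a placement, Lemmas 9 and 10 show that the resulting labeling is valid. Conversely, if it is valid, Lemma 7 produces a placement. Note that (2) holds throughout the phase.

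#### 3.2.3 Implementing a round

The graph has quadratically many edges per period, so we search it implicitly.

**Lemma 11** *Given a labeling $f$ satisfying (2), we can compute $X$ in $O(n\log n)$ time. In particular, we can decide whether $f$ is valid, that is, whether $X=\emptyset$.*

**Proof.** By periodicity, it suffices to search the at most $2n$ classes of vertices modulo $\ell$. For each class we use the edges leaving its representative in $[0,\ell)$.

*Edges from (3).* Fix $b\in B\cap[0,\ell)$ and $\theta\in\{0,1\}$. Since labels are integers, the edges $b\to a$ with slack at most $-\theta$ are exactly those with
$$a\in(b-\ell,\,b]\ \text{ and }\ a-f(a)>b-f(b)+\theta,$$
or
$$a\in(b,\,b+\ell]\ \text{ and }\ f(a)\le f(b)-\theta.$$
Store $A\cap(-\ell,2\ell)$ in a balanced search tree, recording in each subtree the maximum of $a-f(a)$ and the minimum of $f(a)$. A query finds one such $a$, or reports that none is stored, in $O(\log n)$ time. Whenever a class is reached, we delete its at most three copies.

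To start the search, we query each $b$ with $\theta=1$ until nothing more is found. This yields all heads of negative edges, because $f$ satisfies (2). When the search later reaches the class of $b$, we do the same with $\theta=0$. There are $O(n)$ queries and deletions in total.

*Edges from (2).* For $a\in A\cap[0,\ell)$, put $F_a(b)=f(b)-N(a,b)$. On $B\cap[a,a+\ell)$ we have $F_a(b)\ge f(a)$, and the edges to be followed are those with equality. We represent them by an auxiliary graph of size $O(n\log n)$.

Build a balanced binary tree whose leaves are the elements $b$ of $B\cap[0,2\ell)$ in order, with initial values $f(b)$. Process the lifts contained in $[0,2\ell)$ by decreasing left endpoint. For a lift with right endpoint $b'$, subtract $1$ from all leaves $b\ge b'$. Once exactly the lifts with left endpoint at least $a$ have been processed, each leaf $b\ge a$ has value $F_a(b)$. Call this *version $a$* of the tree.

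Each node stores an additive term, and the value of a leaf is the sum of the terms on its path from the root. Each node also stores the minimum sum of terms on a path from itself down to a leaf. An update changes $O(\log n)$ nodes. With path copying [8], all versions together have $O(n\log n)$ nodes and take $O(n\log n)$ time to build.

Direct an auxiliary edge from each internal node to the child with the smaller stored minimum, or to both children in a tie. Direct an edge from each leaf to the class of its endpoint. The terms above a node affect all its leaves equally. Hence, in every version containing the node, the leaves reachable from it by auxiliary edges are exactly those of minimum value in its subtree.

For each $a$, decompose the leaves in $[a,a+\ell)$ into $O(\log n)$ subtrees of version $a$. Direct an edge from the class of $a$ to the root of each of these subtrees whose minimum value equals $f(a)$. The leaves now reachable from $a$ by auxiliary edges are exactly the heads of its edges of slack zero.

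The search visits each auxiliary node at most once, so the total time is $O(n\log n)$. □

Lemmas 7–11 give the following result.

**Theorem 12** *Given $n$ arbitrary closed arcs of a cycle, we can find a placement, or determine that none exists, in $O(n\log n)$ time.*

### 3.3 Computing the Optimal Cost

The next lemma is the cyclic counterpart of Lemma 1.

**Lemma 13** *Let $\ell\ge n$, and let $I_k=[\alpha_k,\beta_k]$, $k\in\mathbb Z$, satisfy $I_{k+n}=I_k+\ell$. There is a spread pattern with $z_k\in I_k$ for all $k$ if and only if $\beta_j-\alpha_i\ge j-i$ whenever $i\le j<i+n$.*

**Proof.** Necessity follows as in Lemma 1. For sufficiency, set $z_j=\max_{i\le j}(\alpha_i+j-i)$. Replacing $i$ by $i-n$ changes the term by $n-\ell\le0$, so the maximum is attained with $i>j-n$. Hence $\alpha_j\le z_j\le\beta_j$. The definition also gives $z_{j+1}\ge z_j+1$ and $z_{j+n}=z_j+\ell$. □

Now let the weighted points have locations $x_i\in[0,\ell)$. We test a cost $\lambda$ by applying Theorem 12 to the arcs with centers $x_i$ and radii $\min\{v_i\lambda,\ell/2\}$. An optimal solution exists by compactness. After testing $0$, we may assume $\lambda^*>0$.

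Unroll an optimal solution to a spread pattern $(z_k)$. Let $V_k$ be the speed of the point occupying $z_k$. Choose, periodically in $k$, a lift $\xi_k$ of its initial location such that $|z_k-\xi_k|$ is the distance it moves. This distance is at most $\ell/2$.

The intervals $[\xi_k-V_k\lambda,\ \xi_k+V_k\lambda]$ satisfy the inequalities of Lemma 13 at $\lambda=\lambda^*$. Up to periodicity there are finitely many inequalities, so one of them is tight, since otherwise a smaller cost would be achievable. Thus
$$\xi_j-\xi_i+(V_i+V_j)\lambda^*=j-i\qquad\text{for some } i\le j<i+n.$$
Since $0\le z_j-z_i<\ell$, we have $|\xi_j-\xi_i|<2\ell$. So $\xi_j-\xi_i=x_q-x_p+m\ell$ with $|m|\le2$, where $p$ and $q$ index the points occupying $z_i$ and $z_j$. Lemma 4 therefore applies with
$$E=\{x_i\pm v_i\lambda+m\ell:\ 1\le i\le n,\ |m|\le2\},\qquad K=n,\qquad T=O(n\log n).$$
A last test at $\lambda^*$ produces the new locations.

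**Theorem 14** *The weighted points-spreading problem on a cycle can be solved in $O(n\log^2 n)$ time.*

## 4 The Dispersion Problem on Overlapping Intervals

Here the intervals or arcs are fixed, and we seek the largest achievable minimum distance $\delta^*$. We have $\delta^*=0$ exactly when two of them are the same single point, which sorting detects. Otherwise put $\lambda^*=1/\delta^*$. Then $\lambda\ge\lambda^*$ exactly when the instance scaled by $\lambda$ has a placement. We test this by Lemma 2 or Theorem 12, rejecting at once if the scaled cycle is shorter than $n$.

On a line, number the intervals in the order of an optimal solution. The conditions of Lemma 1 become $\lambda(b_j-a_i)\ge j-i$. Those with $i=j$ hold for every $\lambda>0$, so one with $i<j$ is tight at $\lambda^*$. Lemma 4 applies with $K=n$ and the functions $\lambda\mapsto\lambda u$, where $u$ ranges over the endpoints.

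On a cycle, apply Lemma 13 to the scaled lifts serving the slots of an optimal solution. Either $\lambda^*\ell=n$, or $\lambda^*(b-a)=k$ for some $a\in A$, $b\in B$, and $1\le k<n$. In the second case $0<b-a<\ell$, so after a translation both endpoints lie in $[0,2\ell)$. In the first case, $\ell$ is the difference of the endpoints $a_1+\ell$ and $a_1$. Hence Lemma 4 applies with $K=n$ and the $O(n)$ functions $\lambda\mapsto\lambda u$ for $u\in(A\cup B)\cap[0,2\ell)$.

**Theorem 15** *The dispersion problem for $n$ arbitrary closed intervals of a line, or closed arcs of a cycle, can be solved in $O(n\log^2 n)$ time.*

## 5 Lower Bounds

### 5.1 Weighted Points

Ben-Or [2] proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^m$ with $\kappa$ connected components has depth $\Omega(\log\kappa-m)$. Our cycle instance encodes a circular form of the maximum gap problem, for which a lower bound of this kind is due to Lee and Wu [18].

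**Theorem 16** *In the algebraic computation tree model, deciding whether $\lambda^*\le\lambda$ in the weighted points-spreading problem requires $\Omega(n\log n)$ time on a line and on a cycle, even if the points are sorted by location. On a cycle this holds with only two distinct weights.*

**Proof.** Let $\delta=1$. For the cycle, let $m\ge3$, $n=\ell=2m$, and $\varphi\in(0,1)^m$. For $i=0,\dots,m-1$, put a heavy point of weight $1$ at $2i+\varphi_i$ and a light point of weight $1/(2\ell)$ at $2i+3/2$. Set
$$\lambda=\tfrac12\left(1-\tfrac1{m-1}\right)\in\left[\tfrac14,\tfrac12\right).$$

Since $\ell=n$, the final locations must form a translate of the integers. The light points can reach any location. The heavy points are more than $1$ apart, so no two of them can reach the same location. Hence $\lambda^*\le\lambda$ exactly when a closed arc of length $2\lambda$ in $\mathbb R/\mathbb Z$ contains all the $\varphi_i$. Equivalently, some circular gap between them is at least $1/(m-1)$.

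Let $W$ be the set of those $\varphi$ for which this fails. Every vector in $W$ has distinct coordinates, since otherwise at most $m-1$ positive gaps would sum to $1$. Also, $W$ contains every permutation of $((i+1/2)/m)_{i=0}^{m-1}$. So $W$ has at least $m!$ components.

For the line, take $v_1,\dots,v_m>0$ with sum $m(m+1)/2$. Put $2m+1$ points at the origin: two of speed $v_i$ for each $i$, and one of speed $1/2$. Let $v_{(k)}$ be the $k$-th smallest $v_i$.

At cost $1$, at least $2k+1$ points stay within $\max\{v_{(k)},1/2\}$ of the origin, which forces $v_{(k)}\ge k$. If these inequalities all hold, the locations $0,\pm1,\dots,\pm m$ give a solution. Given the sum, $\lambda^*\le1$ therefore holds exactly when $v$ is a permutation of $(1,\dots,m)$. This set has $m!$ components.

Both reductions, including the tests of the conditions on $\varphi$ and $v$, take $O(m)$ operations. □

### 5.2 Points on a Tree

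In the tree version, the domain is a tree with positive edge lengths. Points may lie anywhere on its edges, and distances are measured along the tree.

**Theorem 17** *The points-spreading problem on trees is strongly NP-hard, even for equal weights.*

**Proof.** Numerical Matching with Target Sums is strongly NP-complete [11, problem SP17]. It asks whether two lists of $m$ positive integers can be paired, one number from each list, so that the sums are $m$ given targets. We may assume that the numbers and the targets have the same total.

Add a constant, larger than twice every input number, to the second list and to all targets. Any pair with a target sum now automatically takes one number from each list. We thus have positive integers $c_1,\dots,c_{2m}$ and $t_1,\dots,t_m$ with equal totals. The question is whether the $c_i$ can be split into pairs so that the $k$-th pair has sum at least $t_k$, in which case all these sums are exact.

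Let $S$ be the largest of these numbers. The tree has a root $o$, and *depth* means distance from $o$. For each $i$, attach to $o$ an edge of length $S+1-c_i$, with $p_i$ at its leaf. For each $k$, attach to $o$ an edge of length $t_k/2$ that ends in a fork with two legs of length $6S$. Let $\delta=10S$, and allow movement $6S+1$. On any leg, $p_i$ can then reach depth $5S+c_i$ and no more.

Given a pairing, send the points of the $k$-th pair to the two legs of fork $k$, each $p_i$ to depth $5S+c_i$. The points $p_i,p_j$ on this fork are at distance $10S+c_i+c_j-t_k\ge\delta$. Points on different forks are more than $10S$ apart.

Conversely, consider any solution within the allowed movement. All depths are at most $6S$, so the separation forces all depths to be at least $4S$. Hence all $2m$ points lie on legs. A leg is shorter than $\delta$, so each of the $2m$ legs holds exactly one point. The points $p_i,p_j$ on fork $k$ satisfy $10S\le(5S+c_i)+(5S+c_j)-t_k$. Thus $c_i+c_j\ge t_k$, which gives the pairing. □
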